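\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{\bf Rates of convergence for the center of a point process under function smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The center-based $h$-depth of Xu, Wang and Wu ranks realizations of a point process by their distance, after kernel smoothing, from a Karcher mean. They proved that the estimated center and depth are consistent when the number of events is bounded. In this paper, we study the speed of this convergence in the $\mathbb L^2$ metric. For an integrable analytic kernel, such as the Gaussian, every process with a square-integrable number of events has a polynomial rate. No uniqueness, growth or Hessian condition is needed. For a unique mean and a nondegenerate process, we obtain the exact rate and a limit law. We then show that no smooth kernel makes the exponent uniform. For every $C^\infty$ proper kernel and every integer $q\ge2$, there is a Poisson process with a smooth positive intensity whose mean is unique and is estimated at the exact rate $N^{-1/(4q-2)}$. The same holds for a process with at most $4q+10$ events.
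\end{abstract}

\noindent{\it Keywords:} statistical depth, point process, function smoothing, Karcher mean, rate of convergence, smeariness

\section{Introduction}

A statistical depth orders observations from the center outward. For a temporal point process, the order must account for both the number of events and their times. Xu, Wang and Wu (2021) did this by replacing each realization with a sum of shifted kernels, and by taking as center the Karcher (or Fr\'echet) mean for the $\mathbb L^p$ distance between these curves. Their main result, Theorem 4, states that the minimal average squared distance, the mean set and, for a unique mean, the depth all converge almost surely. It assumes a bounded number of events, which excludes Poisson processes, and it gives no rate.

The first restriction can be removed with the general strong laws for Fr\'echet means (Bhattacharya and Patrangenaru, 2003; Evans and Jaffe, 2020; Sch\"otz, 2020). General results on rates need more information. They start from a lower bound on the growth of the objective near its minimizers (Sch\"otz, 2019; Ahidar-Coutrix et al., 2020; Miyazaki, 2026; Nguyen et al., 2026). Escande (2023) noted that the \L ojasiewicz inequality supplies such bounds for semialgebraic and semianalytic objectives, and we use this idea. The classical central limit theorem requires an invertible Hessian (Bhattacharya and Patrangenaru, 2005). Without it the rate can be slower, a phenomenon called smeariness, found on the circle by Hotz and Huckemann (2015) and on spheres by Eltzner and Huckemann (2019). The recent limit theorems of Nakabayashi (2026) allow singular Hessians, but assume a Euclidean chart around the mean and a scaling limit for the gradient or its inverse. A mean point process can have repeated events, and it then has no such chart. To our knowledge, it was not known which rates occur for smoothed point processes, or whether a good choice of kernel rules out slow ones.

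We prove two results on these questions. First, with an analytic kernel the rate is always polynomial, and a unique mean of a nondegenerate process has an exact rate. Second, \emph{every} smooth proper kernel, whatever its shape or bandwidth, has all of the rates $N^{-1/6},N^{-1/10},N^{-1/14},\dots$, already among the bounded processes with a unique mean covered by the original theorem. The second result is the main contribution. Since the kernel is given, we cannot design the geometry of the space. We use instead the cusp that appears, for any smooth kernel, where three events collide, and we combine several cusps by Gaussian quadrature. Describing colliding atoms by moments is familiar from deconvolution; see Hundrieser et al.\ (2025).

Section 2 introduces the framework. Section 3 states the asymptotic results, and Section 4 applies them to Poisson processes. Section 5 gives a summary and open questions. The proofs are in the appendices.

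\section{Methods}

\subsection{Representation via Function Smoothing}

Let $\Omega_l$ be the set of vectors $0\le s_1\le\dots\le s_l\le T$, and let $\Omega=\bigcup_{l\ge0}\Omega_l$. We call $s\in\Omega$ a configuration and write $|s|$ for its number of events. Its distinct event times are its \emph{sites}. For a kernel $K:\R\to[0,\infty)$, define the following functions on $[0,T]$:
\[
\phi(y)=K(\cdot-y),\qquad f_s=\sum_{i=1}^{|s|}\phi(s_i).
\]
Derivatives of $\phi$ are taken with respect to $y$.

\begin{definition}
The kernel $K$ is \emph{proper} if it is continuous, $K(0)>0$, and the functions $\phi(y)$, $y\in[0,T]$, are linearly independent. A proper kernel is \emph{smooth} if it is $C^\infty$. It is \emph{analytic} if it is real analytic and integrable on $\R$.
\end{definition}

Xu, Wang and Wu also require a scale invariance in $T$, which we do not need. For a proper kernel and $p\ge1$, the formula $d_{K,p}(s,s')=\|f_s-f_{s'}\|_p$ defines a metric on $\Omega$.

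\begin{lemma}\label{lem:top}
Closed bounded subsets of $(\Omega,d_{K,p})$ are compact. For every $p$, the topology is that of the disjoint union of the sets $\Omega_l\subset\R^l$.
\end{lemma}

The proof is in Appendix A. We write $d=d_{K,2}$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H=\mathbb L^2[0,T]$.

\subsection{Modified $h$-depth and Its Center}

Let $S,S_1,S_2,\dots$ be independent and identically distributed in $\Omega$.

\begin{definition}[Xu, Wang and Wu, 2021]\label{def:mean}
The Karcher mean set and its empirical version are
\[
\mu_K=\argmin_{s\in\Omega}\E\,d^2(s,S),\qquad
\bar S_K^{(N)}=\argmin_{s\in\Omega}\frac1N\sum_{i=1}^Nd^2(s,S_i).
\]
For $h>0$, the modified $h$-depth with center $s_c$ is $D(s;s_c)=\exp\{-d^2(s,s_c)/(2h)\}$.
\end{definition}

Throughout, $\hat s_N$ is any measurable selection from $\bar S_K^{(N)}$. Suppose $\E|S|^2<\infty$ and put
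\[
m=\E f_S,\qquad e_N=\frac1N\sum_{i=1}^Nf_{S_i}-m,\qquad
\Delta(s)=\|f_s-m\|^2-\min_{s'\in\Omega}\|f_{s'}-m\|^2 .
\]
Expanding the squares shows that $\mu_K=\{\Delta=0\}$, and that $\bar S_K^{(N)}$ is the set of minimizers of $\Delta(s)-2\langle e_N,f_s\rangle$. Since $m=\int\phi\,d\Lambda$, where $\Lambda$ is the intensity measure of $S$, the function $\Delta$ depends on $S$ only through $\Lambda$.

By the central limit theorem and the law of the iterated logarithm in Hilbert space (Ledoux and Talagrand, 1991, Chapters 8 and 10),
\begin{equation}\label{eq:clt}
\sqrt N e_N\Rightarrow Z,\qquad \|e_N\|=O\big(\sqrt{\log\log N/N}\big)\quad\text{a.s.},
\end{equation}
where $Z$ is centered Gaussian in $H$ with the covariance of $f_S$.

\section{Asymptotic Theory}

We first record consistency without a bound on the number of events. Given Lemma \ref{lem:top}, this is a case of the strong laws cited above, and we do not claim it as new. A short proof is in Appendix A.

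\begin{proposition}\label{prop:cons}
Let $K$ be proper, $p,r\ge1$ and $\E|S|^r<\infty$. Replace $d^2$ by $d_{K,p}^r$ in the two minimizations of Definition \ref{def:mean}. Then both minima are attained. Almost surely, the empirical minimum converges to the population minimum and $\sup_{s\in\bar S_K^{(N)}}d_{K,p}(s,\mu_K)\to0$. If $\mu_K=\{s_c\}$, then also $\sup_s|D(s;\hat s_N)-D(s;s_c)|\to0$ almost surely.
\end{proposition}

From now on $p=r=2$, the case used to define the center of the depth. Call $S$ \emph{nondegenerate} if, for some $l\ge1$, the restriction of its law to $\Omega_l$ has a nonzero absolutely continuous part.

\begin{theorem}\label{thm:rate}
Let $K$ be analytic and $\E|S|^2<\infty$. There is a rational number $\alpha\ge1$, determined by $K$ and the intensity measure, with the following properties. When $\alpha>1$, put $\gamma=1/(2\alpha-2)$.
\begin{enumerate}
\item If $\alpha=1$, then almost surely $\bar S_K^{(N)}\subset\mu_K$ for all large $N$. If $\alpha>1$, then $\sup_{s\in\bar S_K^{(N)}}d(s,\mu_K)$ is $O_P(N^{-\gamma})$, and is $O((\log\log N/N)^\gamma)$ almost surely.

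\item Suppose that $\mu_K=\{s_c\}$, $\alpha>1$ and $S$ is nondegenerate. Then
\begin{equation}\label{eq:limit}
N^\gamma(f_{\hat s_N}-f_{s_c})\Rightarrow\Xi=\nabla\Phi(PZ)\quad\text{in }H,
\end{equation}
and $\Xi$ is not almost surely constant. Here $P$ is the orthogonal projection onto a finite-dimensional subspace $V$, and $\Phi$ is a convex function on $V$, positively homogeneous of degree $\alpha/(\alpha-1)$.

\item Under the assumptions of part 2,
\begin{equation}\label{eq:depth}
N^\gamma\{D(s;\hat s_N)-D(s;s_c)\}\Rightarrow h^{-1}D(s;s_c)\langle f_s-f_{s_c},\Xi\rangle
\end{equation}
as processes in $\ell^\infty(\Omega)$. The limit is nonzero whenever $\Xi\ne0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark 1:} For a unique mean, either $\alpha=1$ or $\alpha\ge2$. The second case holds whenever $s_c$ has an event in $(0,T)$.

\medskip
The theorem and the remark are proved in Appendix B. One might hope that a suitable kernel, say a very wide Gaussian, forces $\gamma=1/2$, or at least keeps $\gamma$ away from zero. Our main result shows that no smooth kernel does.

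Let $\lambda$ be an intensity function with $\int\lambda<n$. The \emph{binomial process with $n$ trials} and intensity $\lambda$ consists of $n$ independent trials, each giving one event with sub-probability density $\lambda/n$ and otherwise no event.

\begin{theorem}\label{thm:slow}
Let $K$ be any smooth proper kernel and $q\ge2$ an integer. There is a strictly positive $C^\infty$ function $\lambda$ on $[0,T]$, with $\int\lambda<4q+10$, for which the following holds. Let $S$ be the Poisson process with intensity $\lambda$, or the binomial process with $4q+10$ trials and intensity $\lambda$.
\begin{enumerate}
\item The Karcher mean is unique, $\mu_K=\{s_c\}$.
\item There is a nonzero $\xi\in H$ such that, with $G$ standard normal,
\[
N^{1/(4q-2)}(f_{\hat s_N}-f_{s_c})\Rightarrow\Xi=\operatorname{sgn}(G)\,|G|^{1/(2q-1)}\,\xi .
\]
\item The depth satisfies \eqref{eq:depth} with this $\Xi$ and $\gamma=1/(4q-2)$, and the limit is almost surely nonzero.
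\end{enumerate}
\end{theorem}

\noindent{\bf Remark 2:} For $n\ge18$, take $q=\lfloor(n-10)/4\rfloor$. It follows that a rate $O_P(N^{-\gamma})$ valid for all processes with at most $n$ events and a unique mean must have $\gamma\le1/(n-15)$, even if the constants may depend on the process.

\medskip
The proof is in Appendix C. Finally, analyticity in Theorem \ref{thm:rate} cannot be weakened to smoothness (see Appendix D).

\begin{proposition}\label{prop:flat}
There are a compactly supported smooth proper kernel and a Poisson process with a unique mean $s_c$ such that $N^\gamma d(\hat s_N,s_c)\to\infty$ in probability for every $\gamma>0$.
\end{proposition}

\section{Application Results}

We apply the theory to the two classes of models simulated by Xu, Wang and Wu. They used the Gaussian kernel $c_1\exp(-c_2x^2/T^2)$, which is analytic for all $c_1,c_2>0$.

\subsection{Homogeneous Poisson Process}

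The number of events is unbounded but square-integrable, and the process is nondegenerate. Theorem \ref{thm:rate} therefore gives a polynomial rate for every intensity and every bandwidth. Whenever the mean is unique, the estimated center is either eventually exact or has the limit law \eqref{eq:limit}.

\subsection{Inhomogeneous Poisson Process}

The same conclusions hold for every nonzero integrable intensity. By Theorem \ref{thm:slow}, smoothness and positivity of the intensity do not improve them. For each $c_2$, the rate $N^{-1/6}$ occurs with fewer than 18 expected events, and $N^{-1/38}$ occurs with fewer than 50. For these processes, a confidence ball of radius $O_P(N^{-1/2})$ around $\hat s_N$ covers the true center with probability tending to zero.

\section{Summary and Future Work}

For analytic kernels, we replaced consistency of the center and depth by polynomial rates and limit laws. We also showed that for every smooth kernel the exponent can be arbitrarily small. Thus a polynomial rate with a law-dependent exponent is the best general statement for each analytic kernel.

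Our rates concern $p=2$; for other $p$ we have only Proposition \ref{prop:cons}. We do not know whether the exponent is bounded away from zero when both the Gaussian kernel and the bound $n$ on the number of events are fixed. In particular, we do not claim that the order $1/n$ in Remark 2 is the worst possible.

\appendix

\section{Proofs of Lemma \ref{lem:top} and Proposition \ref{prop:cons}}

In the proofs, $c$ and $C$ are positive constants that may change from line to line.

The function $y\mapsto\int_0^TK(x-y)\,dx$ is continuous and positive on $[0,T]$. Hence $c|s|\le\|f_s\|_p\le C|s|$, and a bounded set meets finitely many $\Omega_l$. On a finite disjoint union of the $\Omega_l$, the map $s\mapsto f_s$ is a continuous injection of a compact space, so it is a homeomorphism onto its image. This proves the lemma.

For the proposition, let $R_N$ and $R$ be the $r$th roots of the empirical and population objectives. They are 1-Lipschitz by Minkowski's inequality. The strong law on a countable dense set then gives $R_N\to R$ uniformly on compact sets, almost surely. Also $R_N(s)\ge\|f_s\|_p-R_N(\emptyset)$, and likewise for $R$. So minimizers exist and, almost surely, stay in one compact set. The minima therefore converge, and every limit point of empirical minimizers minimizes $R$. Finally, $|D(s;s')-D(s;s'')|\le h^{-1/2}d(s',s'')$ for all $s$. \qed

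\section{Proof of Theorem \ref{thm:rate}}

We use the following facts on globally subanalytic sets and functions, called \emph{definable} here (van den Dries, 1986; van den Dries and Miller, 1996). Analytic functions restricted to compact boxes are definable. Definability is preserved by semialgebraic operations and first-order formulas, and so by minima and maxima over definable families. A definable subset of $\R$ is a finite union of points and intervals. A definable function of $\varepsilon\downarrow0$ either vanishes near $0$ or is asymptotic to $a\varepsilon^b$, with $a\ne0$ and $b\in\mathbb Q$.

The kernel extends holomorphically to a neighborhood of each compact interval. Hence $\langle\phi(y),\phi(y')\rangle$ and, for fixed $z\in H$, $\langle z,\phi(y)\rangle$ are analytic. So $d$, $\Delta$ and $\langle z,f_s\rangle$ are definable on every finite union of the $\Omega_l$.

\medskip\noindent{\it Step 1: the exponent.}
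Let $\Gamma(\varepsilon)=\min\{\Delta(s):d(s,\mu_K)=\varepsilon\}$ for those $\varepsilon\in(0,1]$ at which the set is nonempty. By Lemma \ref{lem:top}, $\Gamma$ is positive and definable. If its domain misses an interval $(0,\varepsilon_0)$, put $\alpha=1$. Otherwise the domain contains such an interval, and $\Gamma(\varepsilon)\sim a\varepsilon^\alpha$ with $a>0$ and $\alpha\in\mathbb Q$. Here $\alpha\ge1$, because $\Delta$ is Lipschitz on bounded sets. In both cases $\Delta\ge c\,d(\cdot,\mu_K)^\alpha$ near $\mu_K$.

For $e\in H$, let $\Pi(e)$ be the set of minimizers of $\Delta(s)-2\langle e,f_s\rangle$. Comparing $s\in\Pi(e)$ with its nearest point in $\mu_K$ gives $\Delta(s)\le2\|e\|\,d(s,\mu_K)$. These minimizers stay bounded as $e\to0$, so they approach $\mu_K$ by compactness. Thus, for small $\|e\|$,
\begin{equation}\label{eq:stab}
c\,d(s,\mu_K)^\alpha\le2\|e\|\,d(s,\mu_K),\qquad s\in\Pi(e).
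\end{equation}
With \eqref{eq:clt}, this proves part 1.

For Remark 1, the empty configuration is isolated and has $\alpha=1$. Otherwise view $\Delta$ as a smooth function of the event times. If a partial derivative vanishes at $s_c$, as it must for an interior event, move that event by $x$. Then $\Delta=O(x^2)$, and $d\asymp|x|$ because $\phi'\ne0$ by Step 2. So $\alpha\ge2$. If none vanishes, all events are at endpoints and $\Delta$ grows linearly in their displacements. So $\alpha=1$.

\medskip\noindent{\it Step 2: the space $V$.}
The vectors $\phi^{(j)}(y)$, for distinct pairs $(y,j)$, are linearly independent. Indeed, a relation $\sum a_{y,j}K^{(j)}(\cdot-y)=0$ on $[0,T]$ extends to $\R$ by analyticity. Its distributional Fourier transform is $\widehat K(\omega)\sum a_{y,j}(i\omega)^je^{-i\omega y}=0$. Since $\widehat K$ is continuous and $\widehat K(0)>0$, all $a_{y,j}$ vanish.

Now assume the hypotheses of part 2. Let $V$ be spanned by $\phi'(y)$ for the sites $y$ of $s_c$, and by $\phi''(y)$ for its multiple sites. For $s$ near $s_c$, let $M_{y,j}$ be the sum of $(s_i-y)^j$ over the events near $y$. Taylor's formula gives
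\[
f_s-f_{s_c}=\sum_yM_{y,1}\phi'(y)+\frac12\sum_{y\text{ multiple}}M_{y,2}\phi''(y)+O(|M|^{3/2}),
\]
where $M$ is the vector of the displayed coefficients. By independence $|M|\asymp d(s,s_c)$, so
\begin{equation}\label{eq:tan}
\operatorname{dist}(f_s-f_{s_c},V)=O\big(d(s,s_c)^{3/2}\big).
\end{equation}

The Gaussian vector $PZ$ has a positive density on $V$. To see this, suppose $g\in V$ and $\langle g,f_S\rangle$ is almost surely constant. Put $W(y)=\langle g,\phi(y)\rangle$. By nondegeneracy, $\sum_{i\le l}W(s_i)$ is constant on a set of positive Lebesgue measure. By analyticity $W$ is constant on $\R$, and by integrability $W=0$. Hence $g\perp V$, so $g=0$.

\medskip\noindent{\it Step 3: the function $\Phi$.}
For $z\in H$ define
\[
\Phi_\varepsilon(z)=\max_{s\in\Omega}\Big\{\varepsilon^{-1}\langle z,f_s-f_{s_c}\rangle-\tfrac12\varepsilon^{-\alpha}\Delta(s)\Big\}.
\]
This function is convex and nonnegative, and vanishes at $0$. The maximizers form the set $\Pi(\varepsilon^{\alpha-1}z)$. For a maximizer $s$, the vector $g=(f_s-f_{s_c})/\varepsilon$ satisfies
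\begin{equation}\label{eq:sub}
\Phi_\varepsilon(z')\ge\Phi_\varepsilon(z)+\langle z'-z,g\rangle\quad\text{for all }z'\in H.
\end{equation}
For $z$ in a ball and $\varepsilon$ small, \eqref{eq:stab} and \eqref{eq:tan} give $\|g\|\le C$ and $\|g-Pg\|\le C\varepsilon^{1/2}$. So on balls the $\Phi_\varepsilon$ are uniformly Lipschitz, and $\Phi_\varepsilon(z)-\Phi_\varepsilon(Pz)\to0$.

For fixed $z$, the function $\varepsilon\mapsto\Phi_\varepsilon(z)$ is bounded and definable near $0$. It therefore has a limit $\Phi(z)=\Phi(Pz)$, which is convex in $z$. The identity $\Phi_\varepsilon(b^{\alpha-1}z)=b^\alpha\Phi_{b\varepsilon}(z)$ for $b>0$ gives the homogeneity.

Moreover $\Phi\not\equiv0$. Take configurations attaining $\Gamma(\varepsilon)$. By \eqref{eq:tan}, along a subsequence $(f_s-f_{s_c})/\varepsilon$ tends to a unit vector $g_0$. Then $\Phi(bg_0)\ge b-a/2>0$ for large $b$.

\medskip\noindent{\it Step 4: convergence.}
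Take $\varepsilon=N^{-\gamma}$, $z_N=\sqrt Ne_N$ and $g_N=N^\gamma(f_{\hat s_N}-f_{s_c})$. The pair $(z_N,g_N)$ satisfies \eqref{eq:sub}. Also $g_N=O_P(1)$ and $g_N-Pg_N=o_P(1)$. So every subsequence has a further one along which $(z_N,g_N)\Rightarrow(Z,g)$, with $g\in V$.

Use a Skorokhod representation and pass to the limit in \eqref{eq:sub}. This shows that $g$ is a subgradient of $\Phi|_V$ at $PZ$. A finite convex function on $V$ is differentiable almost everywhere, so $g=\nabla\Phi(PZ)$ almost surely. This proves \eqref{eq:limit}. If $\Xi$ were constant, $\Phi$ would be linear and nonnegative, hence zero, contrary to Step 3.

The maps $f\mapsto\exp\{-\|f_s-f\|^2/(2h)\}$ have first and second derivatives bounded uniformly in $s$ and $f$. Taylor's formula then gives \eqref{eq:depth}. If the limit vanishes for all $s$, adding one event to $s_c$ shows that $\Xi\perp\phi(y)$ for all $y\in[0,T]$. Hence $\Xi\perp V$, and $\Xi=0$. \qed

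\section{Proof of Theorem \ref{thm:slow}}

We perturb a configuration that has $q+1$ triple sites, two double sites and $q+2$ simple sites. One triple cancels the second derivative of the objective in one direction. The two doubles confine motion in that direction to a short interval, which makes the minimum global. The other $q$ triples produce a minimum of order $2q$ in that interval. The simple sites provide enough parameters to do all this with a positive intensity.

Four small parameters $\tau,\eta,\varepsilon,\delta$ are fixed in this order. Constants may depend on those already fixed.

\subsection{A function of one variable}

For $\kappa\in\R^q$ and $\pi=(\ell,a,b)\in\R^2\times(0,\infty)^q\times(0,\infty)^q$, let
\[
\psi(t;\pi)=\ell_1t+\ell_2t^2-\sum_{i=1}^q(b_i+\kappa_it)(a_i+t)^{3/2}.
\]

\begin{lemma}\label{lem:model}
There is $r_q>0$ with the following property. If $\kappa_1>0$ and $|\kappa_i|<r_q\kappa_1$ for $i\ge2$, then at some $\pi^0$ the map $\pi\mapsto(\psi^{(j)}(0;\pi))_{j=1}^{2q}$ is a submersion and has a value $(0,\dots,0,\iota)$ with $\iota>0$.
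\end{lemma}

\begin{proof}
By scaling $\ell$ and $b$, assume $\kappa_1=1$. First take $\kappa_i=0$ for $i\ge2$, and $a_1=b_1=1$. With $x_i=1/a_i$ and $w_i=\frac25b_ia_i^{-3/2}$, we have
\[
\psi'''(t)=\frac{15}{16}\Big\{\sum_{i=2}^qw_i(1+x_it)^{-3/2}-\int_0^1(1+xt)^{-3/2}x^{-1/2}\,dx\Big\},
\]
because the integral equals $2(1+t)^{-1/2}$. Thus $\psi^{(j+3)}(0)$ is a nonzero constant times $\sum w_ix_i^j-\int_0^1x^{j-1/2}dx$.

Let $x_i,w_i>0$ be the nodes and weights of the $(q-1)$-point Gauss rule for the weight $x^{-1/2}$ on $(0,1)$. The rule is exact for $j\le2q-3$, so the derivatives of orders $3,\dots,2q$ vanish. Their Jacobian determinant in $(w,x)$ is a nonzero multiple of a confluent Vandermonde determinant, and so is nonzero. The parameters $\ell_1,\ell_2$ adjust the first two derivatives and no others. Hence the map is a submersion with value $0$ at some point. The implicit function theorem now gives the claim for small $\kappa_2,\dots,\kappa_q$ and small $\iota>0$.
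\end{proof}

\subsection{The base configuration}

Put $k=4q+9$. Let $s^0\in\Omega_k$ have triple sites $y_0,\dots,y_q$, double sites $y_+,y_-$ and $q+2$ simple sites, all in $(0,T)$. Let $n_y$ be the multiplicity of the site $y$.

For a nearby configuration, write the events near $y$ as $y+x_y+X$. Here $X=0$ at a simple site, $X$ runs over the roots of $X^2-u_\pm$ at $y_\pm$, and $X$ runs over the roots of $X^3-3u_iX-2v_i$ at $y_i$. The coordinates $w=(x,u,v)\in\R^k$ identify a neighborhood of $s^0$ with a neighborhood of $0$ in the \emph{feasible set}
\[
u_\pm\ge0,\qquad u_i\ge0,\quad |v_i|\le u_i^{3/2}\quad(0\le i\le q).
\]

A smooth function invariant under a compact linear group is a smooth function of generators of the invariant polynomials (Schwarz, 1975). Apply this to $\sum_jK(t-s_j)$ in each cluster, with the group permuting the $s_j$ and fixing $t$. We get a smooth map $\Psi:\R^k\to H$ with $f_s=\Psi(w)$. Comparing Taylor expansions, at $w=0$,
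\[
\partial_{x_y}\Psi=n_y\phi'(y),\qquad
\partial_{u_y}\Psi=\binom{n_y}2\phi''(y),\qquad
\partial_{v_i}\Psi=\phi'''(y_i).
\]
Write $\zeta=(x,u)$, let $J=\partial_\zeta\Psi(0)$, and put $Q(\zeta)=\|J\zeta\|^2$. When $J$ is injective, let $\theta$ minimize $Q$ subject to $u_0=1$, and put $Q_0=Q(\theta)$. Denote the $u$-coordinates of $\theta$ by $\theta_i$ and $\theta_\pm$.

\begin{lemma}\label{lem:base}
The sites can be chosen so that:
\begin{enumerate}
\item[(a)] $\Psi'(0)$ is injective, and no nonzero vector in its range is orthogonal to $\mathcal R=\operatorname{span}\{\phi(y),\phi'(y):y\text{ a site}\}$;
\item[(b)] $\theta_+>0>\theta_-$, and $Q(\zeta)\ge2Q_0u_0^2$ whenever $u_+,u_-\ge0$;
\item[(c)] $\theta_1,\dots,\theta_q>0$, and the numbers $\kappa_i=2\theta_i^{3/2}\langle J\theta,\phi'''(y_i)\rangle$ satisfy $|\kappa_i|<r_q|\kappa_1|$ for $2\le i\le q$.
\end{enumerate}
\end{lemma}

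\begin{proof}
There is $y_*\in(0,T)$ at which $\phi',\dots,\phi^{(k)}$ are independent. Otherwise take the least $j$ for which $\phi',\dots,\phi^{(j)}$ are dependent everywhere. On some interval, $\phi^{(j)}$ is a combination of $\phi',\dots,\phi^{(j-1)}$ with smooth scalar coefficients. By uniqueness for linear differential equations, $\phi$ stays in a finite-dimensional space on that interval. This contradicts properness.

Place the sites at $y=y_*+\eta X_y$, where
\[
X_i=i\ \ (1\le i\le q),\qquad X_0=q+1,\qquad X_+=q+2,\qquad X_-=0,
\]
and the simple sites have $X_y=1-\tau,-1,-2,\dots,-(q+1)$, with $0<\tau<1$. Put
\[
Y(X)=\prod_{y\text{ simple}}(X-X_y)\prod_{y\text{ multiple}}(X-X_y)^2,\qquad L=\deg Y=3q+8 .
\]
At the multiple sites $Y''$ is positive, except that $Y''(X_-)<0$. As $\tau\to0$, $Y''(X_1)\to0$, while $Y''(X_2),\dots,Y''(X_q)$ have positive limits. Fix $\tau$ so that
\begin{equation}\label{eq:tau}
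\frac{X_0-X_1}{X_0-X_i}\Big(\frac{Y''(X_1)}{Y''(X_i)}\Big)^{1/2}<r_q,\qquad2\le i\le q .
\end{equation}
We show that (a)--(c) hold for small $\eta$.

(a) For $1\le j\le k$, the divided difference of $\phi'$ at the first $j$ events of $s^0$ lies in the range of $\Psi'(0)$. It tends to $\phi^{(j)}(y_*)/(j-1)!$ as $\eta\to0$. Listing every site twice gives $4q+10=k+1$ nodes. The divided difference of $\phi$ at the first $j+1$ of them lies in $\mathcal R$ and tends to $\phi^{(j)}(y_*)/j!$. The matrix of inner products between these two families is therefore invertible for small $\eta$. This gives both claims.

(b) Put $\varphi(X)=\phi'(y_*+\eta X)$. Consider the $L$-dimensional space of functionals that combine values at the zeros of $Y$ and first derivatives at its double zeros. By Hermite interpolation, such a functional $\mathcal L$ is determined by $\mathcal L(X^j)$, $j<L$. Taylor's formula for $\varphi$ and the choice of $y_*$ give, uniformly in $\mathcal L$ and small $\eta$,
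\begin{equation}\label{eq:norm}
\|\mathcal L\varphi\|\asymp\sum_{j=0}^{L-1}\eta^j|\mathcal L(X^j)| .
\end{equation}
We have $\eta J\zeta=\mathcal L_\zeta\varphi$, where
\[
\mathcal L_\zeta\varphi=\sum_y\eta n_yx_y\varphi(X_y)+\sum_{y\text{ multiple}}\binom{n_y}2u_y\varphi'(X_y).
\]
Every functional in our space has this form. Let $\mathcal D$ be $\frac32Y''(X_0)$ times the divided difference at the zeros of $Y$, counted with multiplicity. It annihilates $X^j$ for $j<L-1$. By partial fractions, its $u$-coordinates are
\begin{equation}\label{eq:ucoord}
u_y=\frac{3Y''(X_0)}{\binom{n_y}2Y''(X_y)},\qquad\text{so }u_0=1 .
\end{equation}

Suppose $u_0=1$ and $Q(\zeta)\le2Q_0$. Then $\|\mathcal L_\zeta\varphi\|\le\sqrt2\|\mathcal D\varphi\|=O(\eta^{L-1})$. By \eqref{eq:norm}, $\mathcal L_\zeta(X^j)=O(\eta)$ for $j<L-1$, so $\mathcal L_\zeta$ is within $O(\eta)$ of a multiple of $\mathcal D$. Since $u_0=1$, in fact $\mathcal L_\zeta=\mathcal D+O(\eta)$. In particular $u_+>0>u_-$.

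This applies to $\theta$, whose $u$-coordinates thus tend to \eqref{eq:ucoord}. That gives the signs in (b) and (c). If instead $u_\pm\ge0$ and $u_0\ne0$, then $\zeta/u_0$ does not have these signs, so $Q(\zeta/u_0)>2Q_0$.

(c) Let $g=J\theta/\|J\theta\|$ and $W(X)=\langle g,\varphi(X)\rangle$. By minimality, $g\perp J\zeta$ whenever $u_0=0$. So $W$ vanishes at the zeros of $Y_0=Y/(X-X_0)$, with multiplicity. Hence $W=Y_0U$, where $U(X)$ is the divided difference of $W$ at $X$ and the zeros of $Y_0$.

Since $W^{(L)}=O(\eta^L)$, we have $U(X_i)-U(X_0)=O(\eta^L)$. On the other hand, by the orthogonality and \eqref{eq:norm},
\[
\tfrac32Y''(X_0)\,U(X_0)=\langle g,\mathcal D\varphi\rangle=\langle g,\mathcal L_\theta\varphi\rangle=\|\mathcal L_\theta\varphi\|\asymp\eta^{L-1}.
\]
So $U(X_i)/U(X_0)\to1$. Finally, for $i\ge1$,
\[
\eta^2\langle g,\phi'''(y_i)\rangle=W''(X_i)=\frac{Y''(X_i)\,U(X_i)}{X_i-X_0},\qquad
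\theta_i\to\frac{Y''(X_0)}{Y''(X_i)} .
\]
Thus $\kappa_1\ne0$, and $|\kappa_i/\kappa_1|$ tends to the left side of \eqref{eq:tau}.
\end{proof}

Fix such an $s^0$. Consider the finite-dimensional family of positive atomic measures $\Lambda$ obtained from $s^0$ by slightly changing the mass and position of each site. Put
\[
F(w,\Lambda)=\Big\|\Psi(w)-\int\phi\,d\Lambda\Big\|^2 .
\]
The derivative of $\Lambda\mapsto\int\phi\,d\Lambda$ at $s^0$ has range $\mathcal R$. By (a), the map $\Lambda\mapsto\nabla_wF(0,\Lambda)$ is a submersion at $s^0$, where it vanishes. So there is a smooth map $\Lambda(z,g)$, defined for small $z,g\in\R^k$, with $\Lambda(0,0)=s^0$ and
\begin{equation}\label{eq:grad}
\nabla_wF(z,\Lambda(z,g))=g .
\end{equation}
We can thus prescribe any small gradient at any nearby point.

\subsection{A unique mean with a degenerate direction}

Let $z_\varepsilon$ have $u_0=\varepsilon^2$, $v_0=\varepsilon^3$ and all other coordinates zero. Put $\sigma=u_0^{3/2}-v_0$, which is nonnegative on the feasible set. For $\beta\in[2Q_0,3Q_0]$, let
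\[
g_\beta=\beta\varepsilon\nabla\sigma(z_\varepsilon),\qquad\Lambda_\beta=\Lambda(z_\varepsilon,g_\beta).
\]

\begin{lemma}\label{lem:unique}
For small $\varepsilon$ and all these $\beta$, the only Karcher mean for the intensity measure $\Lambda_\beta$ is $z_\varepsilon$.
\end{lemma}

\begin{proof}
As $\varepsilon\to0$, the mean curve tends to $f_{s^0}$, so all Karcher means tend to $s^0$. Let $w$ be feasible and write $w-z_\varepsilon=\bar w=(\bar\zeta,\bar v)$. As $(w,\varepsilon)\to0$,
\[
F(w,\Lambda_\beta)-F(z_\varepsilon,\Lambda_\beta)=g_\beta\cdot\bar w+\|\Psi'(0)\bar w\|^2+o(|\bar w|^2).
\]
With $r=\sqrt{u_0}$, we have
\[
r^3-\varepsilon^3-\tfrac32\varepsilon(r^2-\varepsilon^2)=(r-\varepsilon)^2(r+\tfrac12\varepsilon)\le\frac{(r^2-\varepsilon^2)^2}{2\varepsilon}.
\]
Together with Lemma \ref{lem:base}(b), this gives
\[
g_\beta\cdot\bar w\ge\beta\varepsilon\sigma-\tfrac12\beta\bar u_0^2\ge2Q_0\varepsilon\sigma-\tfrac34Q(\bar\zeta).
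\]
Next, $\|\Psi'(0)\bar w\|^2\ge\frac78Q(\bar\zeta)-C|\bar v|^2$. Feasibility gives $|\bar v|\le\sigma+o(|\bar\zeta|)$. It also gives $\sigma\le2u_0^{3/2}\le C(\varepsilon^3+|\bar\zeta|^{3/2})$, and hence $\sigma^2\le C(\varepsilon^3\sigma+|\bar\zeta|^3)$. So for small $w$ and $\varepsilon$,
\[
F(w,\Lambda_\beta)-F(z_\varepsilon,\Lambda_\beta)\ge\tfrac1{16}Q(\bar\zeta)+Q_0\varepsilon\sigma .
\]
The right side vanishes only at $w=z_\varepsilon$.
\end{proof}

Near $z_\varepsilon$ we use the smooth coordinates $(\zeta,v,\sigma)$. From now on $\zeta$, including its coordinate $u_0$, is measured from $z_\varepsilon$, and $v=(v_1,\dots,v_q)$. The constraints are $\sigma\ge0$, $u_\pm\ge0$, and $u_i\ge0$, $|v_i|\le u_i^{3/2}$ for $i\ge1$.

In these coordinates $F(\cdot,\Lambda_\beta)$ has gradient $(0,0,\beta\varepsilon)$ at the origin. On $\sigma=0$, its quadratic part is $Q_\beta(\zeta)+\sum_iB_{\beta,i}(\zeta)v_i+O(|v|^2)$. Substituting $v_0=(\varepsilon^2+u_0)^{3/2}$ shows that
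\[
Q_\beta(\zeta)=Q(\zeta)-\tfrac38\beta u_0^2+O(\varepsilon|\zeta|^2),\qquad
B_{\beta,i}(\zeta)=2\langle J\zeta,\phi'''(y_i)\rangle+O(\varepsilon|\zeta|).
\]
The $\beta$-derivatives of the errors obey the same bounds, because $\partial_\beta g_\beta=O(\varepsilon)$.

For small $\varepsilon$, the form $Q_\beta$ is positive definite on $\{u_0=0\}$, and its minimum on $\{u_0=1\}$ is $Q_0-\frac38\beta+O(\varepsilon)$. This minimum vanishes at some $\beta_*=\frac83Q_0+O(\varepsilon)$. Then $Q_*=Q_{\beta_*}$ is positive semidefinite. Its null space is spanned by a vector with $u_0=1$ that is within $O(\varepsilon)$ of $\theta$.

We now use $\theta$ for this null vector, and put
\[
B_i=B_{\beta_*,i},\qquad\kappa_i=\theta_i^{3/2}B_i(\theta),\qquad
\chi=\partial_\beta Q_\beta(\theta)\big|_{\beta=\beta_*}=-\tfrac38+O(\varepsilon).
\]
Fix $\varepsilon$ so small that $\chi\ne0$, the strict inequalities of Lemma \ref{lem:base} persist, $\Psi'(z_\varepsilon)$ is injective, and $\Lambda_{\beta_*}$ has mass less than $k+1$. Replacing $v$ by $-v$ if necessary, assume $\kappa_1>0$.

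\subsection{A minimum of order $2q$}

Take $\pi^0$ from Lemma \ref{lem:model}. Choose $\rho>0$ and a compact neighborhood of $\pi^0$ on which
\begin{equation}\label{eq:rho}
a_i+t>0,\qquad b_i+\kappa_it>0,\qquad\psi^{(2q)}(t;\pi)>0\qquad\text{for }|t|\le2\rho .
\end{equation}
All estimates below are uniform for $\pi$ in this neighborhood.

\medskip\noindent{\it Step 1: the intensity.}
Let $A$ be the $\zeta$-vector with $u_i=\theta_ia_i$ for $1\le i\le q$, with $u_\pm=|\theta_\pm|\rho$, and with all other coordinates zero. Put $\beta=\beta_*+\delta\ell_2/\chi$. Use \eqref{eq:grad} to choose $\Lambda$ so that the differential of $F(\cdot,\Lambda)$ at the feasible point $(\delta^2A,0,0)$ is
\[
\delta^3\ell_1\,du_0+\delta^2\sum_{i=1}^qb_i\theta_i^{-3/2}\,dv_i+\beta\varepsilon\,d\sigma .
\]
The parameters of $\Lambda$ are smooth in $(\pi,\delta)$, and differ from those of $\Lambda_\beta$ by $O(\delta^2)$.

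Convolve $\Lambda$ with a fixed compactly supported smooth probability density rescaled by $\delta^4$, and add the constant $\delta^4$. For small $\delta>0$, the result $\lambda$ is smooth and positive on $[0,T]$, with integral less than $k+1=4q+10$. Its mean curve $m$ is smooth in $(\pi,\delta)$, including at $\delta=0$, and equals $\int\phi\,d\Lambda+O(\delta^4)$.

Let $E$ be $\|\Psi-m\|^2$ minus its value at $(\delta^2A,0,0)$. With $\bar\zeta=\zeta-\delta^2A$, Taylor's formula on $\sigma=0$ gives
\begin{equation}\label{eq:taylor}
\begin{split}
E={}&\delta^3\ell_1\bar u_0+Q_\beta(\bar\zeta)+\sum_{i=1}^q\big(\delta^2b_i\theta_i^{-3/2}+B_i(\bar\zeta)\big)v_i\\
&+O\big(\delta^4(|\bar\zeta|+|v|)+\delta^2|\bar\zeta|^2+\delta|\bar\zeta||v|+|v|^2+|\bar\zeta|^3\big).
\end{split}
\end{equation}

\medskip\noindent{\it Step 2: locating all Karcher means.}
By Lemma \ref{lem:unique} and compactness, all Karcher means for $\lambda$ tend to the origin as $\delta\to0$. Near the origin $\partial_\sigma E\ge c$, so they have $\sigma=0$. They also have $E\le0$.

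Since $\theta_+\theta_-<0$, we have $Q_*(\zeta)\ge c|\zeta|^2$ on the cone $u_\pm\ge0$. Feasible points satisfy $|v|\le C|\zeta|^{3/2}$. So at feasible points, \eqref{eq:taylor} gives
\[
E=Q_*(\bar\zeta)+o(|\zeta|^2+\delta^4)\ge c|\zeta|^2-C\delta^4
\]
as $(\zeta,\delta)\to0$. Every Karcher mean therefore has $\zeta=O(\delta^2)$ and $v=O(\delta^3)$.

Substitute $\bar\zeta=\delta^2(t\theta+\omega)$ and $v=\delta^3\nu$, where $\omega$ has zero $u_0$-coordinate. By \eqref{eq:taylor} and Taylor's formula in $\delta$, on bounded sets
\begin{equation}\label{eq:scaled}
\delta^{-4}E=Q_*(\omega)+\delta R(t,\omega,\nu;\pi,\delta).
\end{equation}
Here $R$ is smooth in all variables, including at $\delta=0$, and
\[
R(t,0,\nu;\pi,0)=\ell_1t+\ell_2t^2+\sum_{i=1}^q\theta_i^{-3/2}(b_i+\kappa_it)\nu_i .
\]
Writing $\omega_\pm,\omega_i$ for the $u$-coordinates of $\omega$, the constraints become
\[
\theta_+(\rho+t)+\omega_+\ge0,\qquad|\theta_-|(\rho-t)+\omega_-\ge0,\qquad
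|\nu_i|\le\{\theta_i(a_i+t)+\omega_i\}^{3/2}.
\]
At a Karcher mean, $E\le0$ forces $\omega=O(\delta^{1/2})$. The first two constraints then force $|t|\le\rho+O(\delta^{1/2})$.

\medskip\noindent{\it Step 3: reduction to $\psi$.}
By Step 2 it suffices to minimize over $|t|\le2\rho$ and $|\omega|\le\rho'$, for any fixed $\rho'>0$. By \eqref{eq:rho}, for small $\rho'$ and $\delta$, both $\theta_i(a_i+t)+\omega_i$ and $\partial_{\nu_i}R$ are at least $c$ there. So the best choice of $\nu$ is
\[
\nu_i=-\{\theta_i(a_i+t)+\omega_i\}^{3/2}.
\]
After this substitution, \eqref{eq:scaled} is smooth, and strongly convex in $\omega$ for small $\delta$. Ignore the two constraints on $u_\pm$ for the moment. By the implicit function theorem, the minimizer in $\omega$ is a smooth function $\omega(t)=O(\delta)$ of $(t,\pi,\delta)$. The minimum is $\delta\psi_\delta(t;\pi)$, where $\psi_\delta$ is smooth in $(t,\pi,\delta)$ and $\psi_0=\psi$.

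By the submersion property in Lemma \ref{lem:model}, there is $\pi(\delta)\to\pi^0$ with $\psi_\delta^{(j)}(0)=0$ for $1\le j<2q$. By \eqref{eq:rho}, $\psi_\delta^{(2q)}>0$ on $[-2\rho,2\rho]$ for small $\delta$. So $0$ is the only minimizer of $\psi_\delta$ on that interval.

Fix a small $\delta$ and take $\pi=\pi(\delta)$. For $|t|\le\rho/2$, the ignored constraints hold at $\omega(t)$. The minimizing point is then a configuration $s(t)$, and $f_{s(t)}$ is smooth in $t$. It follows that $s_c=s(0)$ is the unique Karcher mean, which proves part 1.

We record two further consequences. For some $a>0$,
\begin{equation}\label{eq:valley}
\Delta(s(t))=at^{2q}+O(|t|^{2q+1}),\qquad
\Delta(s)\ge\Delta(s(t))+c\,d^2(s,s(t)),
\end{equation}
where in the inequality $s$ is near $s_c$ and $t$ is its $t$-coordinate. To obtain the inequality, lower $\sigma$ to $0$, lower each $\nu_i$ to its bound, and then move $\omega$ to $\omega(t)$. The first two moves decrease $E$ at least linearly in their length, and the third at least quadratically. Finally, $\xi_0=\frac{d}{dt}f_{s(t)}|_{t=0}$ is nonzero, because $du_0/dt=\delta^2$ and $\Psi'$ is injective.

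\subsection{The limit law}

The empirical mean minimizes $C_N(s)=\Delta(s)-2\langle e_N,f_s-f_{s_c}\rangle$. It tends to $s_c$ by Proposition \ref{prop:cons}. Let $\hat t$ be its $t$-coordinate and put $\hat d=d(\hat s_N,s(\hat t))$. By \eqref{eq:valley},
\[
0\ge C_N(\hat s_N)-C_N(s(\hat t))\ge c\hat d^{\,2}-2\|e_N\|\hat d .
\]
So $\hat d=O_P(N^{-1/2})$, and $\hat t$ minimizes $C_N(s(t))$ up to $O_P(N^{-1})$. Comparison with $t=0$ gives $\hat t^{\,2q}\le C\|e_N\||\hat t|+O_P(N^{-1})$. Hence $\hat t=O_P(N^{-\gamma})$ with $\gamma=1/(4q-2)$.

Uniformly for bounded $x$,
\[
N^{2q\gamma}C_N(s(N^{-\gamma}x))=ax^{2q}-2x\langle\sqrt Ne_N,\xi_0\rangle+o_P(1).
\]
The polynomial has a unique minimizer, which is continuous in its linear coefficient. Since $2q\gamma<1$, the error $O_P(N^{-1})$ is negligible. Thus
\[
N^\gamma(f_{\hat s_N}-f_{s_c})=N^\gamma\hat t\,\xi_0+o_P(1)\Rightarrow\Big(\frac{\langle Z,\xi_0\rangle}{qa}\Big)^{1/(2q-1)}\xi_0 ,
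\]
with the real odd root.

It remains to check that $\langle Z,\xi_0\rangle$ has positive variance. The continuous function $W(y)=\langle\xi_0,\phi(y)\rangle$ is not identically zero on $[0,T]$, since $\xi_0\neq0$ lies in the closed span of these $\phi(y)$. The variance is $\int W^2\lambda>0$ for the Poisson process. For the binomial process with $n=4q+10$ trials, it is
\[
\int W^2\lambda-\frac1n\Big(\int W\lambda\Big)^2\ge\Big(1-\frac1n\int\lambda\Big)\int W^2\lambda>0 .
\]
This proves part 2. Part 3 follows from the Taylor expansion at the end of Appendix B, and from $W\not\equiv0$. \qed

\section{Proof of Proposition \ref{prop:flat}}

Let $a=T/20$. Let $K(x)=\exp\{-1/(1-x^2/a^2)\}$ for $|x|<a$, and $K(x)=0$ otherwise. To check properness, consider a linear relation among the $\phi(y)$, $y\in[0,T]$. Each term has an endpoint $y\pm a$ in $(0,T)$. At most two terms share this endpoint; they are flat there and supported on opposite sides of it. All other terms are analytic near it. So the sum of the flat terms is both analytic and flat, hence zero nearby, and their coefficients vanish.

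Let $S$ be Poisson with constant intensity $\ell$ on $[T/2-2a,T/2+2a]$ and zero intensity elsewhere. Put $K_2=K*K$ and $U(y)=\langle m,\phi(y)\rangle$. Then
\[
U(T/2)-U(T/2+x)=\ell\int_{2a-|x|}^{2a}K_2 ,
\]
which is positive for $x\ne0$ and flat at $x=0$. Also
\[
\|f_s-m\|^2-\|m\|^2=\sum_i\big(\|\phi(s_i)\|^2-2U(s_i)\big)+\sum_{i\ne j}\langle\phi(s_i),\phi(s_j)\rangle ,
\]
and $\|\phi(y)\|^2=K_2(0)$ wherever $U(y)\ne0$.

Choose $\ell$ so that $2U(T/2)=K_2(0)+\iota$, with $\iota>0$ small. Each term of the first sum is at least $-\iota$, with equality only at $T/2$. It is positive unless $|s_i-T/2|<a/2$. The terms of the second sum are nonnegative, and are at least $\min_{[-a,a]}K_2>\iota$ for two such events. So the unique mean is the single event at $T/2$.

By Proposition \ref{prop:cons}, $\hat s_N$ is eventually a single event $T/2+\hat x$, with $\hat x\to0$. The first-order condition is
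\[
U'(T/2+\hat x)=-\langle e_N,\phi'(T/2+\hat x)\rangle .
\]
Multiplied by $\sqrt N$, the right side tends to a normal law with variance $\ell\int(K_2')^2>0$. The left side is $O(|\hat x|^j)$ for every $j$. Since $d(\hat s_N,s_c)\asymp|\hat x|$, the claim follows. \qed

\section*{References}

\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Ahidar-Coutrix, A., Le Gouic, T. and Paris, Q. (2020), Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics, \emph{Probability Theory and Related Fields} 177, 323--368.
\item Bhattacharya, R. and Patrangenaru, V. (2003, 2005), Large sample theory of intrinsic and extrinsic sample means on manifolds, I and II, \emph{Annals of Statistics} 31, 1--29, and 33, 1225--1259.
\item Eltzner, B. and Huckemann, S. F. (2019), A smeary central limit theorem for manifolds with application to high-dimensional spheres, \emph{Annals of Statistics} 47, 3360--3381.
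\item Escande, P. (2023), On the concentration of the minimizers of empirical risks, arXiv:2304.00809.
\item Evans, S. N. and Jaffe, A. Q. (2020), Limit theorems for Fr\'echet mean sets, arXiv:2012.12859.
\item Hotz, T. and Huckemann, S. (2015), Intrinsic means on the circle: uniqueness, locus and asymptotics, \emph{Annals of the Institute of Statistical Mathematics} 67, 177--193.
\item Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025), Local Poisson deconvolution for discrete signals, arXiv:2508.00824.
\item Ledoux, M. and Talagrand, M. (1991), \emph{Probability in Banach Spaces}, Springer.
\item Miyazaki, R. (2026), Inference for Fr\'echet mean sets, arXiv:2610.18646.
\item Nakabayashi, Y. (2026), Gaussian fluctuations of the gradient of the Fr\'echet function and nonstandard asymptotics of sample Fr\'echet means, arXiv:2610.28301.
\item Nguyen, H. D., Westerhout, J. and Guo, X. (2026), On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153.
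\item Sch\"otz, C. (2019), Convergence rates for the generalized Fr\'echet mean via the quadruple inequality, \emph{Electronic Journal of Statistics} 13, 4280--4345.
\item Sch\"otz, C. (2020), Strong laws of large numbers for generalizations of Fr\'echet mean sets, arXiv:2012.12762.
\item Schwarz, G. W. (1975), Smooth functions invariant under the action of a compact Lie group, \emph{Topology} 14, 63--68.
\item van den Dries, L. (1986), A generalization of the Tarski--Seidenberg theorem, and some nondefinability results, \emph{Bulletin of the American Mathematical Society} 15, 189--193.
\item van den Dries, L. and Miller, C. (1996), Geometric categories and o-minimal structures, \emph{Duke Mathematical Journal} 84, 497--540.
\item Xu, Z., Wang, C. and Wu, W. (2021), A unified framework on defining depth for point process using function smoothing, arXiv:2105.08893.
\end{list}

\end{document}
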